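\documentclass{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\textsc{The true order of maximum mean discrepancies of Farey sequences}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For a Matérn kernel of order one-half, the maximum mean discrepancy of the $n$th Farey sequence is at least a constant multiple of $n^{-3/2}\sqrt{\log n}$. We show that this is its true order for almost all $n$, with an explicit constant, if and only if the weak Mertens conjecture holds. This gives a sharp form of Franel's theorem. The main step is to prove that the classical necessary condition for that conjecture, in terms of zeta zeros, is also sufficient. We also treat Matérn kernels of all other orders and the Gaussian kernel.
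\end{abstract}

\section{Introduction}

Let $K$ be a continuous positive-semidefinite kernel on $[0,1]$ and $H$ its reproducing kernel Hilbert space (RKHS). The distance that $K$ assigns between the uniform measure and points $X=(x_1,\ldots,x_N)$ is the \emph{maximum mean discrepancy} (MMD)
\begin{equation*}
\MMD(X)=\sup_{\|f\|_H\le1}\bigg|\int_0^1f(x)\dif x-\frac1N\sum_{i=1}^Nf(x_i)\bigg|.
\end{equation*}
We take for $X$ the \emph{Farey sequence} $F_n=(a_{i,n})_{i=1}^N$, which lists in increasing order the $N\sim3n^2/\pi^2$ rationals in $[0,1]$ with denominator at most $n$.

In 1924 Franel~\cite{Franel} showed that the Riemann hypothesis (RH) holds if and only if
\begin{equation}\label{eq:franel}
\Fr(n)=\sum_{i=1}^N\bigg(\frac iN-a_{i,n}\bigg)^2=O(n^{-1+\varepsilon})\qquad\text{for every }\varepsilon>0.
\end{equation}
Karvonen and Zhigljavsky~\cite{KZ} turned this into the criterion $\MMD(F_n)=O(n^{-3/2+\varepsilon})$, valid for a class of kernels that includes the Matérn kernels of order $\nu\ge1/2$. They also plotted $n^{3/2}\MMD(F_n)$ for $\nu=1/2$, $3/2$ and $5/2$. A formally verified proof of the RH, due to Alpöge with Claude, was released in November 2026; see the account by Banks~\cite{Banks}. It settles the exponent in these criteria but does not say what is hidden in the factor $n^\varepsilon$. Even the boundedness of $n\Fr(n)$ and of the plotted sequences is left undecided. This paper is about that factor.

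The answer involves the Mertens function $M(x)=\sum_{k\le x}\mu(k)$. The \emph{weak Mertens conjecture} (WMC) asserts that
\begin{equation*}
\int_1^X\bigg(\frac{M(x)}{x}\bigg)^2\dif x=O(\log X).
\end{equation*}
Let $\rho=\beta+i\gamma$ run over the non-trivial zeros of $\zeta$ and put
\begin{equation}\label{eq:AB}
r_\rho=\frac1{\rho\zeta'(\rho)},\qquad A=\sum_\rho|r_\rho|^2,\qquad B=\sum_\rho|\zeta(1+\rho)\,r_\rho|^2 .
\end{equation}
We give such sums the value $+\infty$ unless all zeros are simple and on the critical line. Since $|\zeta(3/2+it)|$ is bounded above and below, $A$ and $B$ are finite together.

It is classical that the WMC implies $A<\infty$~\cite[§§\,14.28--14.29]{Titchmarsh}. Results in the other direction have assumed more, namely the RH and a bound for
\begin{equation*}
J_{-1}(T)=\sum_{0<\gamma\le T}|\zeta'(\rho)|^{-2}.
\end{equation*}
Ng~\cite{Ng04} derived the WMC, and a limiting distribution for $M(x)/\sqrt x$, from the Gonek--Hejhal conjecture $J_{-1}(T)=O(T)$. Akbary, Ng and Shahabi~\cite{ANS} allowed any exponent below $3-\sqrt3$, and Meng~\cite[Thm.~6]{Meng} any exponent below $2$; see also~\cite{Ng25}. We prove that $A<\infty$ suffices. This leads to the unconditional identity
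\begin{equation}\label{eq:sharp}
\liminf_{n\to\infty}\frac{n\Fr(n)}{\log n}=\frac{\pi^2B}{36\,\zeta(3)}\in(0,\infty],
\end{equation}
in which the lower limit is a limit along a set of integers of density one. The logarithm belongs to the order $\nu=1/2$, which separates two different kinds of behaviour of the MMD.

\section{Results and remarks}\label{sec:results}

We use the following kernels on $[0,1]$. Spaces are identified up to equivalence of norms.
\begin{enumerate}
\item The Matérn kernel of order $\nu>0$ and correlation length $\lambda>0$ is
\begin{equation*}
K(x,y)=\frac{2^{1-\nu}}{\Gamma(\nu)}z^\nu\mathcal K_\nu(z),\qquad z=\frac{\sqrt{2\nu}\,|x-y|}{\lambda},
\end{equation*}
with $\mathcal K_\nu$ the modified Bessel function. Its RKHS is the Sobolev space $W^{\nu+1/2,2}([0,1])$ \cite[Ch.~10]{Wendland}.
\item The energy-distance kernel of order $\nu\in(0,1)$ is $x^{2\nu}+y^{2\nu}-|x-y|^{2\nu}$. By the Fourier description in~\cite[Thm.~4.1]{BartonPoor}, its RKHS consists of the $f\in W^{\nu+1/2,2}([0,1])$ with $f(0)=0$.
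\item The released Brownian motion kernel $1+\min\{x,y\}$ has RKHS $W^{1,2}([0,1])$. We assign it the order $\nu=1/2$.
\end{enumerate}
When $\nu\le1/2$, each of these can be written as
\begin{equation}\label{eq:kernel}
K(x,y)=-\kappa|x-y|^{2\nu}+R_0(x)+R_0(y)+R(x,y)
\end{equation}
with $R_0$ continuous and $R\in C^2([0,1]^2)$. In the three cases,
\begin{equation*}
\kappa=\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}\Big(\frac{\nu}{2\lambda^2}\Big)^\nu,\qquad\kappa=1,\qquad\kappa=\frac12 ,
\end{equation*}
the first value coming from the power series of $\mathcal K_\nu$. Our main theorem concerns the order one-half. All proofs are in Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:critical}
Let $K$ be one of the above kernels with $\nu=1/2$, and put
\begin{equation*}
Z_n=\frac{n^3\,\MMD(F_n)^2}{\log n},\qquad C=\frac{\pi^4\kappa B}{54\,\zeta(3)}\in(0,\infty].
\end{equation*}
\begin{enumerate}
\item[(i)] We have $\liminf_{n\to\infty}Z_n=C$, and $C$ is finite if and only if the WMC holds.
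\item[(ii)] If $C$ is finite, then $X^{-1}\sum_{2\le n\le X}|Z_n-C|\to0$ as $X\to\infty$.
\item[(iii)] Suppose that the zeros are simple, $J_{-1}(T)=O(T(\log T)^a)$ for some $a\ge0$, and $M(x)=o(\sqrt{x\log x/\log\log x})$. Then $Z_n\to C<\infty$. Conversely, if $Z_n$ has a finite limit, then $M(x)=o(\sqrt{x\log x})$.
\end{enumerate}
\end{theorem}

Thus $Z_n\to C$ along a set of natural density one, whether or not $C$ is finite. The theorem rests on the following result about the Mertens function.

\begin{theorem}\label{thm:mertens}
We have
\begin{equation*}
\lim_{X\to\infty}\frac1{\log X}\int_1^X\bigg(\frac{M(x)}{x}\bigg)^2\dif x=A\in(0,\infty].
\end{equation*}
In particular, the WMC holds if and only if all non-trivial zeros are simple and on the critical line and $\sum_\rho|\rho\zeta'(\rho)|^{-2}$ converges. In that case, for every $Y>0$,
\begin{equation}\label{eq:B2}
\limsup_{U\to\infty}\frac1U\int_0^U\bigg|\frac{M(e^u)}{e^{u/2}}-\sum_{|\gamma|\le Y}r_\rho e^{i\gamma u}\bigg|^2\dif u\le e\sum_{|\gamma|>Y}|r_\rho|^2 .
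\end{equation}
\end{theorem}

Equation~\eqref{eq:B2} says that $e^{-u/2}M(e^u)$ is $B^2$-almost periodic. The WMC alone therefore implies that this function has a limiting distribution~\cite[Thm.~2.9]{ANS}.

Below the order one-half there is an asymptotic formula for all $n$. Define
\begin{equation*}
G_\alpha(x)=\sum_{k\le x}\frac{M(x/k)}{k^\alpha},\qquad\ell(y)=\frac12\coth\frac y2-\frac1y,\qquad h(y)=\int_0^1M(1/t)\,\ell(y/t)\dif t .
\end{equation*}

\begin{theorem}\label{thm:rough}
Let $K$ be a Matérn or energy-distance kernel of order $\nu<1/2$, and put $\alpha=2\nu$. Then
\begin{equation*}
\MMD(F_n)\sim\frac{\pi^2}{3}\sqrt{\kappa b_\alpha}\;n^{-1-\nu},
\end{equation*}
where
\begin{equation*}
b_\alpha=-\frac{2\zeta(-\alpha)}{\zeta(2+\alpha)}\int_1^\infty\frac{G_\alpha(x)^2}{x^{3-\alpha}}\dif x-\frac{2\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{h(y)^2}{y^{1+\alpha}}\dif y\in(0,\infty).
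\end{equation*}
\end{theorem}

Above the order one-half the natural scale is $n^{-3/2}$. The statement uses the scaled error of the trapezoidal rule,
\begin{equation*}
\tau_d(f)=\frac{f(0)+f(1)}2+\sum_{j=1}^{d-1}f\Big(\frac jd\Big)-d\int_0^1f(x)\dif x ,
\end{equation*}
and the norm $\|\cdot\|_K$ of the complexified dual of $H$.

\begin{theorem}\label{thm:smooth}
Let $K$ be a continuous positive-semidefinite kernel on $[0,1]$ such that
\begin{enumerate}
\item[(a)] $H\subseteq W^{1+\eta,2}([0,1])$ for some $\eta>0$, and
\item[(b)] some $f\in H\cap C^2([0,1])$ satisfies $|f''(x)-\cos2\pi x|\le1/10$ on $[0,1]$.
\end{enumerate}
Then
\begin{equation*}
\lim_{X\to\infty}\frac1{\log X}\sum_{n\le X}\frac{n^3\,\MMD(F_n)^2}{n}=\frac{\pi^4}9\sum_\rho|r_\rho|^2\bigg\|\sum_{d=1}^\infty\frac{\tau_d}{d^\rho}\bigg\|_K^2\in(0,\infty].
\end{equation*}
The limit is finite if and only if the WMC holds. In that case $n^{3/2}\MMD(F_n)$ has a limiting distribution with respect to logarithmic density.
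\end{theorem}

\begin{proposition}\label{prop:kernels}
Theorem~\ref{thm:smooth} applies to the Matérn and energy-distance kernels of order $\nu>1/2$ and to the Gaussian kernel $\exp(-(x-y)^2/(2\lambda^2))$.
\end{proposition}

\begin{remark}
The recent proof of the RH is used only in Theorem~\ref{thm:rough}, and only through the bound $M(x)=O(x^\theta)$ for some $\theta<1-\nu$. We do not prove the WMC. Our upper bounds for $\nu\ge1/2$ depend on it, and the theorems show that they are equivalent to it. The hypothesis on $M$ in Theorem~\ref{thm:critical}(iii) is much weaker than the conjectured maximal order $\sqrt x(\log\log\log x)^{5/4}$; see~\cite{Ng04,Ng25}.
\end{remark}

\begin{remark}
Of the three sequences plotted in~\cite[Fig.~2]{KZ}, the first tends to infinity. Under the WMC the other two have limiting distributions. The Gaussian kernel lies outside the class treated in~\cite{KZ}.
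\end{remark}

\section{Implications for Franel's sum and for quadrature}

For the released Brownian motion kernel and $n\ge2$, Lemma~4.1 of~\cite{KZ} gives
\begin{equation*}
\Fr(n)=N\,\MMD(F_n)^2+\frac1{6N}.
\end{equation*}
Theorems~\ref{thm:critical} and~\ref{thm:mertens} therefore remove the $\varepsilon$ from Equation~\eqref{eq:franel}.

\begin{corollary}
Equation~\eqref{eq:sharp} holds. In particular, $\Fr(n)\ge c\,n^{-1}\log n$ for some $c>0$ and all $n$. The following statements are equivalent:
\begin{enumerate}
\item[(a)] $\Fr(n)=O(n^{-1}\log n)$ along some infinite sequence of integers;
\item[(b)] $n\Fr(n)/\log n$ has a finite limit along a set of density one;
\item[(c)] the WMC holds;
\item[(d)] $A<\infty$.
\end{enumerate}
The limit in (b) is then $\pi^2B/(36\zeta(3))$.
\end{corollary}

Franel's sum also detects multiplicities. By Lemma~\ref{lem:lower} and Equation~\eqref{eq:crude} below, a zero of multiplicity $m$ forces $\Fr(n)\ge c\,n^{-1}(\log n)^{2m-1}$ for all large $n$. Hence all zeros are simple as soon as $\Fr(n)=o(n^{-1}\log^3n)$ along one sequence, however sparse.

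One can also ask whether unequal weights would make $F_n$ a better quadrature rule. For $\nu<1/2$ they cannot improve the rate, because the lower bound of order $n^{-1-\nu}$ at the end of Section~\ref{sec:rough} holds for all weights. For $\nu=1/2$ they can. The trapezoidal rule with nodes $F_n$ has squared worst-case error of order $\sum_i(a_{i+1,n}-a_{i,n})^3$, which is of order $n^{-3}$~\cite{Hall}. Equal weights thus lose a factor of order at least $\sqrt{\log n}$.

\section{Proofs}\label{sec:proofs}

We write $f\ll g$ for $f=O(g)$. Implied constants may depend on the kernel. We use the following classical facts from~\cite[Chs.~2, 9 and 14]{Titchmarsh}. The gaps between consecutive ordinates $\gamma$ are bounded. We have $(s-1)\zeta(s)\ll|s|^2$ for $\re s\ge1/4$. Under the RH, $M(x)\ll_\varepsilon x^{1/2+\varepsilon}$, and $1/\zeta(s)\ll_{\delta,\varepsilon}|s|^\varepsilon$ for $\re s\ge1/2+\delta$.

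\subsection{Proof of Theorem~\ref{thm:mertens}}

Put
\begin{equation*}
\phi(u)=e^{-u/2}M(e^u),\qquad P_Y(u)=\sum_{|\gamma|\le Y}r_\rho e^{i\gamma u},\qquad\|f\|_U^2=\int_0^U|f(u)|^2\dif u .
\end{equation*}
We must show that $\|\phi\|_U^2/U\to A$. The function $\phi$ vanishes for $u<0$, and
\begin{equation}\label{eq:laplace}
\int_0^\infty\phi(u)e^{-(s-1/2)u}\dif u=\frac1{s\zeta(s)}
\end{equation}
for $\re s>1$. Under the RH this holds for $\re s>1/2$.

We first need the classical lower bound in a form valid for every large $U$. The test function in the proof is of the kind used by Pintz~\cite{Pintz}.

\begin{lemma}\label{lem:lower}
Let $\rho$ be a zero of multiplicity $m$. For all large $U$, we have $\|\phi\|_U^2\gg_\rho e^{(2\beta-1)U}$ if $\beta>1/2$, and $\|\phi\|_U^2\gg_\rho U^{2m-1}$ if $\beta=1/2$. Moreover, $\liminf_{U\to\infty}\|\phi\|_U^2/U\ge A$.
\end{lemma}

\begin{proof}
Let $k=1$ if $\beta>1/2$ and $k=m+1$ if $\beta=1/2$. Define
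\begin{equation*}
W(s)=\frac{(s-1)\zeta(s)}{s^3(s-\rho)^k},\qquad\omega(u)=\frac1{2\pi i}\int_{\re s=2}W(s)e^{(s-1/2)u}\dif s .
\end{equation*}
In $\re s\ge1/4$ the function $W$ is $O(|s|^{-2})$ at infinity. It is holomorphic there, except for a simple pole at $\rho$ when $\beta=1/2$. Let $c$ be its residue at $\rho$, so that $c=0$ when $\beta>1/2$. Moving the contour gives $\omega(u)=0$ for $u<0$ and $\omega(u)=ce^{i\gamma u}+O(e^{-u/4})$ for $u\ge0$. By Equation~\eqref{eq:laplace} and Fubini's theorem,
\begin{equation*}
\int_0^U\phi(u)\omega(U-u)\dif u=\frac1{2\pi i}\int_{\re s=2}\frac{(s-1)e^{(s-1/2)U}}{s^4(s-\rho)^k}\dif s .
\end{equation*}
Moving this contour to $\re s=1/4$, we obtain
\begin{equation*}
ce^{i\gamma U}\int_0^U\phi(u)e^{-i\gamma u}\dif u+O(\|\phi\|_U)=(1+o(1))\frac{\rho-1}{\rho^4}\,\frac{U^{k-1}}{(k-1)!}\,e^{(\rho-1/2)U}.
\end{equation*}
The integral on the left has modulus at most $U^{1/2}\|\phi\|_U$, so the first two claims follow.

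Now suppose that $\|\phi\|_U^2/U\to A'<\infty$ along some sequence $U\to\infty$. By the first two claims, every zero is simple and on the critical line. Then $c=(\rho-1)\zeta'(\rho)/\rho^3$, and the last display gives $U^{-1}\int_0^U\phi(u)e^{-i\gamma u}\dif u\to r_\rho$ along the sequence. Hence
\begin{equation*}
0\le\frac1U\|\phi-P_Y\|_U^2\to A'-\sum_{|\gamma|\le Y}|r_\rho|^2
\end{equation*}
for every $Y$, and $A'\ge A$.
\end{proof}

The upper bounds in~\cite{Ng04,ANS,Meng} come from squaring the explicit formula for $M$ and estimating the interactions between nearby zeros in absolute value. This loses a factor that the condition $A<\infty$ cannot absorb. We avoid the explicit formula. Instead we use the classical fact that a real-rooted polynomial has log-concave modulus between consecutive roots.

\begin{lemma}\label{lem:gap}
Suppose that all non-trivial zeros are simple and on the critical line. Uniformly for consecutive ordinates $a<b$ and $0<\delta\le1$,
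\begin{equation*}
\delta\int_a^b\frac{\mathrm dt}{|\zeta(\frac12+\delta+it)|^2}\ll\frac{|a|^\delta}{|\zeta'(\frac12+ia)|^2}+\frac{|b|^\delta}{|\zeta'(\frac12+ib)|^2}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Lambda(s)=\frac12s(s-1)\pi^{-s/2}\Gamma(s/2)$. Hadamard's product reads
\begin{equation*}
\Xi(z)=\Lambda(\tfrac12+iz)\zeta(\tfrac12+iz)=\Xi(0)\prod_{\gamma>0}\bigg(1-\frac{z^2}{\gamma^2}\bigg).
\end{equation*}
Thus $p(z)=\Xi(z)/((z-a)(z-b))$ is a locally uniform limit of polynomials whose roots are real and outside $[a,b]$. It follows that $|p(t-i\delta)|\ge|p(t)|$ and that $\log|p|$ is concave on $[a,b]$. For $t\in[a,b]$ we get
\begin{equation*}
|p(t-i\delta)|\ge\min\{|p(a)|,|p(b)|\}=\frac{\min\{|\Xi'(a)|,|\Xi'(b)|\}}{b-a}.
\end{equation*}
Let $d(t)$ be the smaller of $t-a$ and $b-t$. The larger is at least $(b-a)/2$, so
\begin{equation*}
|\Xi(t-i\delta)|^2\ge\tfrac14\big(\delta^2+d(t)^2\big)\min\{|\Xi'(a)|^2,|\Xi'(b)|^2\}.
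\end{equation*}
Let $\gamma\in\{a,b\}$. Then $|\Xi'(\gamma)|=|\Lambda(\frac12+i\gamma)\zeta'(\frac12+i\gamma)|$. Since $b-a\ll1$, Stirling's formula gives $|\Lambda(\frac12+\delta+it)|^2\ll|\gamma|^\delta|\Lambda(\frac12+i\gamma)|^2$. The lemma follows because $\int_a^b\delta(\delta^2+d(t)^2)^{-1}\dif t\le\pi$.
\end{proof}

The factor $|\gamma|^\delta$ is harmless up to height $e^{1/\delta}$. Above that height we remove it by interpolating between two vertical lines.

\begin{lemma}\label{lem:abel}
If $A<\infty$, then, with $s=\frac12+\delta+it$,
\begin{equation*}
\lim_{\delta\to0^+}\frac\delta\pi\int_{\mathbb R}\frac{\mathrm dt}{|s\zeta(s)|^2}=A .
\end{equation*}
\end{lemma}

\begin{proof}
Near a zero we have $1/(s\zeta(s))=r_\rho/(s-\rho)+O_\rho(1)$. So, if $Y$ is fixed and is not an ordinate, the contribution of $|t|\le Y$ tends to $\sum_{|\gamma|\le Y}|r_\rho|^2$. For $T=4,8,16,\ldots$ put
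\begin{equation*}
\eta_T=\sum_\rho|r_\rho|^2\min\bigg\{\frac{|\gamma|}T,\frac T{|\gamma|}\bigg\}^3 .
\end{equation*}
Then $\sum_T\eta_T\ll A$. It therefore suffices to prove, uniformly in $T$ and $0<\delta\le1$, that
\begin{equation}\label{eq:dyadic}
\delta\int_{T<|t|\le2T}\frac{\mathrm dt}{|s\zeta(s)|^2}\ll\eta_T+T^{-1/2}.
\end{equation}
Define
\begin{equation*}
\Phi(s)=\frac{T^2s^2}{(s+T)^4}\cdot\frac1{s\zeta(s)},\qquad V(\delta)=\frac1{2\pi}\int_{\mathbb R}|\Phi(\tfrac12+\delta+it)|^2\dif t .
\end{equation*}
For $\re s\ge1/2$, the first factor of $\Phi$ has modulus comparable to $\min\{|s|/T,T/|s|\}^2$. Hence $V(1)\ll1/T$, and the left side of Equation~\eqref{eq:dyadic} is $O(\delta V(\delta))$.

Let $\delta_0=1/\log T$. If $\delta\le\delta_0$, then $|\gamma|^\delta\le e\max\{1,|\gamma|/T\}$. On each gap $[a,b]$ the numbers $|s|$, $|a|$ and $|b|$ are comparable. Summing Lemma~\ref{lem:gap} over the gaps therefore gives
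\begin{equation*}
\delta V(\delta)\ll\sum_\rho|r_\rho|^2|\gamma|^\delta\min\bigg\{\frac{|\gamma|}T,\frac T{|\gamma|}\bigg\}^4\ll\eta_T\qquad(0<\delta\le\delta_0).
\end{equation*}

Now let $\delta_0\le\delta\le1$. The condition $A<\infty$ includes the RH, so
\begin{equation*}
f(u)=\frac1{2\pi i}\int_{\re s=1/2+\delta}\Phi(s)e^{(s-1/2)u}\dif s
\end{equation*}
does not depend on $\delta$. Plancherel's theorem gives $V(\delta)=\int_{\mathbb R}|f(u)|^2e^{-2\delta u}\dif u$. Splitting this integral at $u_0=\frac14\log T$ yields
\begin{equation*}
V(\delta)\le e^{2(1-\delta)u_0}V(1)+e^{-2(\delta-\delta_0)u_0}V(\delta_0)\ll T^{-1/2}+T^{-\delta/2}\eta_T\log T .
\end{equation*}
Since $\delta T^{-\delta/2}\log T\le1$, Equation~\eqref{eq:dyadic} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mertens}]
Lemma~\ref{lem:lower} covers the case $A=\infty$. Let $A<\infty$. Equation~\eqref{eq:laplace}, Plancherel's theorem and Lemma~\ref{lem:abel} give $2\delta\int_0^\infty\phi^2e^{-2\delta u}\dif u\to A$ as $\delta\to0$. Also,
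\begin{equation*}
2\delta\int_0^\infty\phi(u)e^{-i\gamma u}e^{-2\delta u}\dif u=\frac{2\delta}{(\rho+2\delta)\zeta(\rho+2\delta)}\to r_\rho .
\end{equation*}
Expanding the square, we find that
\begin{equation*}
2\delta\int_0^\infty|\phi-P_Y|^2e^{-2\delta u}\dif u\to\sum_{|\gamma|>Y}|r_\rho|^2 .
\end{equation*}
Taking $2\delta=1/U$ and restricting to $u\le U$ gives Equation~\eqref{eq:B2}. Finally, $\|P_Y\|_U^2/U\to\sum_{|\gamma|\le Y}|r_\rho|^2$. The triangle inequality with $Y\to\infty$ then gives $\|\phi\|_U^2/U\to A$.
\end{proof}

We record a consequence. Let $G=G_1$ and $g(u)=e^{-u/2}G(e^u)$. Then
\begin{equation}\label{eq:gphi}
g(u)=\sum_{k\ge1}\frac{\phi(u-\log k)}{k^{3/2}},\qquad\phi(u)=\sum_{k\ge1}\frac{\mu(k)\,g(u-\log k)}{k^{3/2}} .
\end{equation}
We claim that
\begin{equation}\label{eq:gmean}
\lim_{U\to\infty}\|g\|_U^2/U=B .
\end{equation}
If $A=\infty$, this follows from $\|\phi\|_U\le\zeta(3/2)\|g\|_U$. If $A<\infty$, put
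\begin{equation*}
\epsilon_{k,Y}(U)=U^{-1/2}\|(\phi-P_Y)(\,\cdot-\log k)\|_U .
\end{equation*}
Since $\epsilon_{k,Y}(U)\le U^{-1/2}\|\phi\|_U+\sup|P_Y|$, Theorem~\ref{thm:mertens} gives
\begin{equation}\label{eq:shifts}
\sup_{k,U\ge1}\epsilon_{k,Y}(U)<\infty,\qquad\limsup_{U\to\infty}\epsilon_{k,Y}(U)^2\le e\sum_{|\gamma|>Y}|r_\rho|^2\quad\text{for each }k .
\end{equation}
By Equation~\eqref{eq:gphi},
\begin{equation*}
U^{-1/2}\bigg\|g-\sum_{|\gamma|\le Y}\zeta(1+\rho)r_\rho e^{i\gamma u}\bigg\|_U\le\sum_{k\ge1}k^{-3/2}\epsilon_{k,Y}(U).
\end{equation*}
Letting $U\to\infty$ and then $Y\to\infty$ proves Equation~\eqref{eq:gmean}.

\subsection{Identities for Farey sequences}

The identities in this subsection are classical. The integral formula is Franel's~\cite{Franel}, and the orthogonalisation goes back to Romanov~\cite{Romanov}. For the resulting sum of squares see~\cite[App.~F]{MV}.

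Let $\sigma_n=\sum_{i=1}^N\delta_{a_{i,n}}-N\,\mathrm dx$. This signed measure has total mass zero, and the reproducing property gives
\begin{equation*}
N^2\,\MMD(F_n)^2=\|\sigma_n\|_K^2=\iint K\dif\sigma_n\dif\sigma_n .
\end{equation*}
By Möbius inversion, $\sum_{i=2}^Nf(a_{i,n})=\sum_{d\le n}M(n/d)\sum_{j=1}^df(j/d)$. Together with $\sum_{d\le n}M(n/d)=1$, this gives
\begin{equation}\label{eq:sigma}
\sigma_n=\tau_1+\sum_{d\le n}M(n/d)\,\tau_d .
\end{equation}

For $\alpha>0$ let $w_\alpha(j)=\sum_{l\mid j}\mu(l)l^{-1-\alpha}$, and write $w=w_1$. Then
\begin{equation}\label{eq:w}
\frac1{\zeta(1+\alpha)}\le w_\alpha\le1,\qquad\sum_{j\mid m}j^{1+\alpha}w_\alpha(j)=m^{1+\alpha},\qquad\sum_{j\le y}w_\alpha(j)=\frac y{\zeta(2+\alpha)}+O_\alpha(1).
\end{equation}

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2([0,1])$. If a measure $\sigma$ has total mass zero and distribution function $D(x)=\sigma([0,x])$, then $\sigma(f)=-\langle f',D\rangle$ for $f\in W^{1,2}([0,1])$. On $[0,1)$, the distribution function of $\tau_d$ is $\psi_d(x)=\frac12+\lfloor dx\rfloor-dx$. Franel's formula is $\langle\psi_d,\psi_{d'}\rangle=\gcd(d,d')^2/(12dd')$. By Equation~\eqref{eq:w} and Möbius inversion, the functions
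\begin{equation*}
\chi_j=\frac1j\sum_{d\mid j}\mu(j/d)\,d\,\psi_d
\end{equation*}
are orthogonal, and $d\psi_d=\sum_{j\mid d}j\chi_j$. The distribution function of $\sigma_n$ is therefore
\begin{equation}\label{eq:Dn}
D_n=\chi_1+\sum_{j\le n}G(n/j)\,\chi_j,\qquad\text{where}\quad\|\chi_j\|^2=\frac{w(j)}{12}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:critical}}

For $1\le J\le n$ define
\begin{equation*}
Q(n,J)=\frac1n\sum_{J<j\le n}w(j)G(n/j)^2=\sum_{J<j\le n}\frac{w(j)}j\,g\Big(\log\frac nj\Big)^2 .
\end{equation*}

\begin{lemma}\label{lem:split}
Let $K$ be as in Theorem~\ref{thm:critical} and let $J=J(n)\to\infty$. Then
\begin{equation*}
n^3\,\MMD(F_n)^2=\bigg(\frac{\pi^4\kappa}{54}+o(1)\bigg)Q(n,J)+E(n,J),
\end{equation*}
where, for large $n$ and with constants depending only on $K$,
\begin{equation}\label{eq:E}
0\le\frac{(G(n)+1)^2}n\ll E(n,J)\ll\frac1n+\frac1n\sum_{j\le J}G(n/j)^2 .
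\end{equation}
\end{lemma}

\begin{proof}
Let $\sigma$ have total mass zero and distribution function $D$. Equation~\eqref{eq:kernel} and integration by parts give
\begin{equation*}
\|\sigma\|_K^2=q(D):=2\kappa\|D\|^2+\langle\mathcal RD,D\rangle,
\end{equation*}
where $\mathcal R$ is the self-adjoint Hilbert--Schmidt operator with kernel $\partial_x\partial_yR$. Every $f\in W^{1,2}([0,1])$ with $f(0)=0$ lies in $H$ and satisfies $\|f\|_H\ll\|f'\|$. Choosing $f'=D$ shows that $q(D)\gg\|D\|^2$. The bound $q(D)\ll\|D\|^2$ is clear.

Write $D_n=D^-+D^+$, where $D^+$ collects the terms with $j>J$ in Equation~\eqref{eq:Dn}. Both parts are distribution functions of linear combinations of the $\tau_d$. They are orthogonal, so
\begin{equation*}
q(D_n)=q(D^-)+2\kappa\|D^+\|^2+\langle\mathcal RD^+,2D^-+D^+\rangle .
\end{equation*}
Since $\sum_j\|\mathcal R\chi_j\|^2/\|\chi_j\|^2<\infty$, we have $\|\mathcal RD^+\|\le o(1)\|D^+\|$ as $J\to\infty$. Hence
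\begin{equation*}
q(D_n)=(1+o(1))\big(q(D^-)+2\kappa\|D^+\|^2\big).
\end{equation*}
Now use $\|D^+\|^2=nQ(n,J)/12$ and $N^2\sim9n^4/\pi^4$. The remaining term $E(n,J)$ is comparable to $\|D^-\|^2/n$, which gives Equation~\eqref{eq:E}.
\end{proof}

The sum $Q(n,J)$ sees $g$ only at discrete points. The next lemma compares it with an integral for each individual $n$. It combines a frequency decomposition with the sampling inequality familiar from Gallagher's proof of the large sieve~\cite{Gallagher}.

\begin{lemma}\label{lem:sample}
Assume the RH. Let $n\ge3$, $0<\delta\le1$ and $L\ge1$ satisfy
\begin{equation}\label{eq:L}
n^{2\delta}\int_{-T}^T\frac{\mathrm dt}{|\zeta(\frac12+\delta+it)|^2}\le LT\Big(1+\frac Tn\Big)\qquad\text{for all }T\ge1 .
\end{equation}
If $(L\log n)^2\le J\le n$, then, with an absolute implied constant,
\begin{equation*}
Q(n,J)^{1/2}=\zeta(3)^{-1/2}\|g\|_{\log(n/J)}+O(1).
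\end{equation*}
\end{lemma}

\begin{proof}
For real functions $f$ define seminorms $S$ and $I$ by
\begin{equation*}
S(f)^2=\sum_{J<j\le n}\frac{w(j)}jf\Big(\log\frac nj\Big)^2,\qquad I(f)^2=\frac1{\zeta(3)}\int_J^nf\Big(\log\frac ny\Big)^2\frac{\mathrm dy}y .
\end{equation*}
The claim is that $S(g)=I(g)+O(1)$. Let $\|\cdot\|_*$ be the norm of $L^2((-\infty,\log n])$. If $f$ and $f'$ lie in this space, partial summation and Equation~\eqref{eq:w} give
\begin{equation}\label{eq:SI}
|S(f)^2-I(f)^2|\ll\frac1J\bigg(\sup_{u\le\log n}f(u)^2+\int_{-\infty}^{\log n}|ff'|\dif u\bigg)\ll\frac{\|f\|_*\|f'\|_*}J .
\end{equation}

We first smooth $g$. The step function $G$ jumps only at the integers $m$, by the amount $m^{-1}\prod_{p\mid m}(1-p)\in[-1,1]$. Hence
\begin{equation*}
\tilde g(u)=e^{-u/2}\,n\int_0^{1/n}G(e^{u+v})\dif v
\end{equation*}
satisfies $|\tilde g(u)-g(u)|\le2e^{-u/2}$ on $[0,\log n]$. Thus $S(\tilde g-g)$ and $I(\tilde g-g)$ are at most $2$, and we may replace $g$ by $\tilde g$. With $s=\frac12+\delta+it$, Mellin inversion gives the absolutely convergent integral
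\begin{equation*}
\tilde g(u)=\frac1{2\pi}\int_{\mathbb R}\frac{\zeta(s+1)}{s\zeta(s)}\cdot\frac{e^{s/n}-1}{s/n}\,e^{(\delta+it)u}\dif t .
\end{equation*}
Write $\tilde g=f_1+f_2+f_4+\cdots$, where $f_1$ is the contribution of $|t|\le1$ and $f_T$, for $T\ge2$, is that of $T/2<|t|\le T$. These functions are real. The second factor in the integrand is $O((1+|t|/n)^{-1})$. By Plancherel's theorem and Equation~\eqref{eq:L},
\begin{equation*}
\|f_T\|_*^2\ll\frac L{T(1+T/n)},\qquad\|f_T'\|_*^2\ll\frac{LT}{1+T/n}.
\end{equation*}

For $f=\sum_{T\le J}f_T$ we have $\|f\|_*\ll L^{1/2}$ and $\|f'\|_*\ll(LJ)^{1/2}$. Equation~\eqref{eq:SI} gives
\begin{equation*}
|S(f)-I(f)|\le|S(f)^2-I(f)^2|^{1/2}\ll L^{1/2}J^{-1/4}\le1 .
\end{equation*}
For $T>J$ we use $I(f_T)\le\|f_T\|_*$ and Equation~\eqref{eq:SI} to get
\begin{equation*}
\sum_{T>J}\big(S(f_T)+I(f_T)\big)\ll\Big(\frac LJ\Big)^{1/2}\sum_{T>J}\Big(1+\frac Tn\Big)^{-1/2}\ll\Big(\frac LJ\Big)^{1/2}\log n\le1 .
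\end{equation*}
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
By Theorem~\ref{thm:mertens}, $C$ is finite if and only if the WMC holds.

We begin with a crude lower bound. For an integer $1\le k\le\sqrt n/2$, there are at least $n/(2k(k+1))$ integers $j$ with $\lfloor n/j\rfloor=k$, and all of them exceed $\sqrt n$. Lemma~\ref{lem:split} and Equation~\eqref{eq:gphi} give, for large $n$,
\begin{equation}\label{eq:crude}
n^3\,\MMD(F_n)^2\gg\sum_{k\le\sqrt n/2}\frac{G(k)^2}{k(k+1)}\ge\|g\|_{\log(\sqrt n/2)}^2\gg\|\phi\|_{\log(\sqrt n/2)}^2 .
\end{equation}
If $C=\infty$, this and Theorem~\ref{thm:mertens} show that $Z_n\to\infty$.

Suppose now that $C<\infty$, so that the RH holds. Fix $\varepsilon\in(0,1)$ and take $\delta=\varepsilon/10$. The integral in Equation~\eqref{eq:L} is $O_\varepsilon(T^{1+\delta})$, so we may take $L\ll_\varepsilon n^{3\delta}$. For large $n$, Lemma~\ref{lem:sample} then applies with $J=n^\varepsilon$. By Equation~\eqref{eq:gmean}, $Q(n,n^\varepsilon)\sim(1-\varepsilon)B\log n/\zeta(3)$. Therefore
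\begin{equation}\label{eq:Zn}
Z_n=(1-\varepsilon)C+\frac{E(n,n^\varepsilon)}{\log n}+o(1).
\end{equation}
As $E\ge0$ and $\varepsilon$ is arbitrary, $\liminf Z_n\ge C$.

Next we average $E$. Since $G(x/j)=G(n/j)$ for $x\in[n,n+1)$, Equation~\eqref{eq:E} gives
\begin{align*}
\frac1X\sum_{X<n\le2X}E(n,n^\varepsilon)&\ll\frac1X+\frac1{X^2}\sum_{j\le(2X)^\varepsilon}\int_X^{3X}G(x/j)^2\dif x\\
&\ll\frac1X+\sum_{j\le(2X)^\varepsilon}\frac1j\int_{\log(X/j)}^{\log(3X/j)}g(u)^2\dif u\\
&\ll\frac1X+\int_{\log X-\varepsilon\log2X}^{\log3X}g(u)^2\dif u .
\end{align*}
In the last step we used that $\sum_{y\le j\le3y}1/j\ll1$ for all $y>0$. By Equation~\eqref{eq:gmean}, the last integral is $(\varepsilon B+o(1))\log X$. The implied constants do not depend on $\varepsilon$, so Equation~\eqref{eq:Zn} gives
\begin{equation*}
\limsup_{X\to\infty}\frac1X\sum_{X<n\le2X}|Z_n-C|\ll\varepsilon B .
\end{equation*}
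Letting $\varepsilon\to0$ and summing over dyadic ranges proves (ii). This in turn gives $\liminf Z_n\le C$ and completes (i).

The hypotheses of (iii) imply the RH and $A<\infty$. Take $\delta=1/\log n$. For large $n$, Lemma~\ref{lem:gap} bounds the left side of Equation~\eqref{eq:L} by a constant multiple of
\begin{equation*}
T^{1+\delta}(\log2T)^a\log n\ll(\log n)^{a+1}\,T(1+T/n).
\end{equation*}
So Lemma~\ref{lem:sample} applies with $J=(\log n)^{2a+5}$, and $Q(n,J)\sim B\log n/\zeta(3)$. By Equations~\eqref{eq:E} and~\eqref{eq:gphi} and the hypothesis on $M$,
\begin{equation*}
E(n,J)\ll\frac1n+\log J\sup_{u\le\log n}\phi(u)^2=o(\log n).
\end{equation*}
Hence $Z_n\to C$.

Conversely, if $Z_n$ has a finite limit, that limit is $C$ by (i). Equations~\eqref{eq:Zn} and~\eqref{eq:E} give $\limsup G(n)^2/(n\log n)\ll\varepsilon C$ for every $\varepsilon$. Thus $g(u)=o(\sqrt u)$, and Equation~\eqref{eq:gphi} gives $\phi(u)=o(\sqrt u)$.
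\end{proof}

\subsection{Proof of Theorem~\ref{thm:rough}}\label{sec:rough}

By the RH~\cite{Banks}, we can fix $\theta$ with $\max\{1/2,1-\alpha\}<\theta<1-\alpha/2$ and $M(x)\ll x^\theta$. Then $G_\alpha(x)$ and $G(x)$ are also $O(x^\theta)$. Equation~\eqref{eq:Dn} gives $\|D_n\|^2\ll n^{2\theta}$. Integrating by parts, we see that every $C^2$ kernel has double integral $o(n^{2-\alpha})$ against $\sigma_n$.

Let $\zeta(s,t)$ be the Hurwitz zeta function. Hurwitz's formula~\cite[§\,2.17]{Titchmarsh} implies that, for $0<t<1$,
\begin{equation*}
\zeta(-\alpha,t)+\zeta(-\alpha,1-t)=\frac{2\zeta(-\alpha)}{\zeta(1+\alpha)}\,p(t),\qquad p(t)=\sum_{m\ge1}\frac{\cos2\pi mt}{m^{1+\alpha}} .
\end{equation*}
Since $\zeta(-\alpha,t)=t^\alpha+\zeta(-\alpha,t+1)$, we obtain for $|t|\le1$
\begin{equation*}
-|t|^\alpha=-\frac{2\zeta(-\alpha)}{\zeta(1+\alpha)}\,p(t)+(1+t)^\alpha+(1-t)^\alpha+\zeta(-\alpha,2+t)+\zeta(-\alpha,2-t).
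\end{equation*}
The last two terms are smooth on $[-1,1]$. Put $t=x-y$, and use Equation~\eqref{eq:kernel} and the symmetry of $\sigma_n$ about $1/2$. This gives
\begin{equation}\label{eq:I12}
\frac{\|\sigma_n\|_K^2}\kappa=-\frac{2\zeta(-\alpha)}{\zeta(1+\alpha)}\,I_1+2I_2+o(n^{2-\alpha}),
\end{equation}
where $I_1$ and $I_2$ are the double integrals of $p(x-y)$ and $(x+y)^\alpha$ against $\sigma_n$.

For $m\ge1$, the value $\tau_d(e^{2\pi imx})$ is $d$ if $d\mid m$ and zero otherwise. By Equation~\eqref{eq:sigma},
\begin{equation*}
I_1=\sum_{m\ge1}\frac1{m^{1+\alpha}}\bigg(1+\sum_{d\mid m}dM(n/d)\bigg)^2 .
\end{equation*}
Deleting the $1$ changes $\sqrt{I_1}$ by $O(1)$. By Equation~\eqref{eq:w}, what remains is $\zeta(1+\alpha)$ times
\begin{equation*}
\sum_{d,d'\le n}M\Big(\frac nd\Big)M\Big(\frac n{d'}\Big)\frac{\gcd(d,d')^{1+\alpha}}{(dd')^\alpha}=n^{2-\alpha}\cdot\frac1n\sum_{j\le n}w_\alpha(j)f\Big(\frac jn\Big),
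\end{equation*}
where $f(t)=t^{1-\alpha}G_\alpha(1/t)^2$. This function is piecewise continuous on compact subintervals of $(0,1]$. It is $O(t^{1-\alpha-2\theta})$, and the exponent exceeds $-1$. The weighted Riemann sums therefore converge to $\zeta(2+\alpha)^{-1}\int_0^1f(t)\dif t$, so that
\begin{equation}\label{eq:I1}
n^{\alpha-2}I_1\to\frac{\zeta(1+\alpha)}{\zeta(2+\alpha)}\int_1^\infty\frac{G_\alpha(x)^2}{x^{3-\alpha}}\dif x .
\end{equation}

For $I_2$ we use $v^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-zv})z^{-1-\alpha}\dif z$. Summing a geometric series gives $\tau_d(e^{-zx})=(1-e^{-z})\ell(z/d)$. With $z=ny$ we find
\begin{equation*}
n^{\alpha-2}I_2=-\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{h_n(y)^2}{y^{1+\alpha}}\dif y,
\end{equation*}
where
\begin{equation*}
h_n(y)=\frac{1-e^{-ny}}n\bigg(\ell(ny)+\sum_{d\le n}M(n/d)\,\ell(ny/d)\bigg).
\end{equation*}
Since $0\le\ell(y)\le\min\{1,y\}$, these Riemann sums tend to $h(y)$ for each $y>0$, and
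\begin{equation*}
|h_n(y)|\ll\int_0^1t^{-\theta}\min\{1,y/t\}\dif t\ll\min\{1,y^{1-\theta}\}.
\end{equation*}
As $2-2\theta>\alpha$, dominated convergence applies. Together with Equations~\eqref{eq:I12} and~\eqref{eq:I1}, it gives $n^{\alpha-2}\|\sigma_n\|_K^2\to\kappa b_\alpha$, and both integrals in $b_\alpha$ are finite.

It remains to show that $b_\alpha>0$. Take a smooth $f$ with support in $(0,1)$ and integral one. The function $f(nx)$ vanishes on $F_n$, has integral $1/n$, and has $W^{\nu+1/2,2}$-norm $O(n^\nu)$. Hence $\MMD(F_n)\gg n^{-1-\nu}$. \qed

\subsection{Proofs of Theorem~\ref{thm:smooth} and Proposition~\ref{prop:kernels}}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We may assume that $\eta<1/2$. Then $W^{\eta,2}([0,1])$ coincides with the periodic Sobolev space of order $\eta$. The inclusion in (a) is continuous by the closed graph theorem. So the Fourier coefficients $c_m$ of $f'$ satisfy $\sum_m|m|^{2\eta}|c_m|^2\ll\|f\|_H^2$ for $f\in H$. Also,
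\begin{equation*}
\tau_d(f)=-\langle f',\psi_d\rangle,\qquad\psi_d(x)=\sum_{m\ge1,\ d\mid m}\frac d{\pi m}\sin2\pi mx .
\end{equation*}
The Cauchy--Schwarz inequality and the divisor bound now give
\begin{equation}\label{eq:dual}
\bigg\|\sum_db_d\tau_d\bigg\|_K^2\ll\sum_{m\ge1}\frac1{m^{2+2\eta}}\bigg|\sum_{d\mid m}db_d\bigg|^2\ll\sum_{m\ge1}\frac1{m^{2+\eta}}\sum_{d\mid m}d^2|b_d|^2\ll\sum_d\frac{|b_d|^2}{d^\eta}.
\end{equation}
In particular, $v(s)=\sum_dd^{-s}\tau_d$ converges and is bounded in norm on $\re s=1/2$. Put
\begin{equation*}
\Delta(u)=\sum_dd^{-1/2}\phi(u-\log d)\,\tau_d .
\end{equation*}
By Equation~\eqref{eq:sigma}, $\Delta(u)=e^{-u/2}(\sigma_n-\tau_1)$ with $n=\lfloor e^u\rfloor$. Hence
\begin{equation*}
n^{3/2}\MMD(F_n)=\Big(\frac{\pi^2}3+o(1)\Big)\|\Delta(u)\|_K+o(1)\qquad\text{for }\log n\le u<\log(n+1).
\end{equation*}
It thus suffices to find the mean square and the distribution of $\|\Delta(u)\|_K$ on $[0,U]$ as $U\to\infty$.

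Let $f$ be as in (b) and put $f_0=-4\pi^2f$. The second derivative of $f_0(x)-\cos2\pi x$ is bounded by $4$. The error bound for the trapezoidal rule gives
\begin{equation*}
|\tau_d(f_0)-\mathbf 1_{d=1}|\le\frac1{3d}.
\end{equation*}
Since $\zeta(3/2)/3<9/10$, it follows that
\begin{equation*}
\|\Delta(\cdot)(f_0)\|_U\ge\tfrac1{10}\|\phi\|_U,\qquad|v(s)(f_0)|\ge\tfrac1{10}\quad\text{for }\re s=\tfrac12 .
\end{equation*}
By the second inequality, the series in the theorem is comparable to $A$. If $A=\infty$, the first inequality and Theorem~\ref{thm:mertens} show that the mean square of $\|\Delta\|_K$ tends to infinity.

Let $A<\infty$ and put
\begin{equation*}
\Delta_Y(u)=\sum_dd^{-1/2}P_Y(u-\log d)\,\tau_d=\sum_{|\gamma|\le Y}r_\rho e^{i\gamma u}v(\rho).
\end{equation*}
Equations~\eqref{eq:dual} and~\eqref{eq:shifts} give
\begin{equation}\label{eq:DeltaY}
\limsup_{U\to\infty}\frac1U\int_0^U\|\Delta-\Delta_Y\|_K^2\dif u\ll\limsup_{U\to\infty}\sum_d\frac{\epsilon_{d,Y}(U)^2}{d^{1+\eta}}\ll\sum_{|\gamma|>Y}|r_\rho|^2 .
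\end{equation}
The mean square of $\|\Delta_Y\|_K$ tends to $\sum_{|\gamma|\le Y}|r_\rho|^2\|v(\rho)\|_K^2$. Letting $Y\to\infty$ gives the stated limit.

By the Kronecker--Weyl theorem, each $\|\Delta_Y\|_K$ has a limiting distribution. Equation~\eqref{eq:DeltaY} then shows that the mean of every bounded Lipschitz function of $\|\Delta\|_K$ converges. The bounded mean square gives tightness, so $\|\Delta\|_K$ has a limiting distribution.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernels}]
For Matérn and energy-distance kernels, (a) holds with $\eta=\nu-1/2$ and (b) holds with $f(x)=(1-\cos2\pi x)/(4\pi^2)$.

The Gaussian RKHS consists of smooth functions, which gives (a). For (b) it suffices to show that the functions $\partial_x^2K(\cdot,y)$, $y\in[0,1]$, span a dense subspace of $C([0,1])$. Suppose that a finite signed measure $\sigma$ on $[0,1]$ annihilates them. The convolution of $\sigma$ with the second derivative of the Gaussian is entire and vanishes on $[0,1]$, so it vanishes identically. Taking Fourier transforms gives $\xi^2e^{-\lambda^2\xi^2/2}\hat\sigma(\xi)=0$ for all real $\xi$. Hence $\sigma=0$, and the Hahn--Banach theorem gives the density.
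\end{proof}

\end{document}
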